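\documentclass[11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\mathcal S}
\newcommand{\tT}{\mathrm T}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}
\title{The Minimal Size of a Stochastic Matrix with Several Prescribed Eigenvalues of Generic Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karpelevich's theorem determines the least size $\nu(\lambda)$ of a stochastic matrix with one given eigenvalue $\lambda$. It does not say which numbers can be eigenvalues of the same matrix. We treat this question for generic arguments, leaving the rest of the spectrum free. Fix $k$ arguments satisfying a Diophantine condition that holds almost everywhere. For large $n$, numbers $\lambda_1,\dots,\lambda_k$ with these arguments and within distance $n^{-1-\gamma}$ of the unit circle, $\gamma>0$, are eigenvalues of one stochastic $n\times n$ matrix if and only if $\nu(\lambda_1)+\dots+\nu(\lambda_k)\le n$. For arbitrary moduli the criterion holds up to an error $n^{1/3+\gamma}$. The exponents $-1$ and $1/3$ are optimal. For any number of eigenvalues with arbitrary moduli below one and independent, uniformly distributed arguments, we determine the least size $n$ up to a factor $n^{o(1)}$, with probability tending to one. As a consequence, the number of such eigenvalues of a common modulus that can be prescribed in size $n$ jumps from about $n^{2/3}$ to about $n$ when their distance from the circle passes the scale $1/n$.
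\end{abstract}

\section{Introduction}
The stochastic inverse eigenvalue problem (StIEP) asks for a stochastic matrix with given eigenvalues \cite{CG05}. Optimization methods, such as those of Zhao, Jin and Bai \cite{ZJB} and of Steidl and Winkler \cite{SW}, presuppose that the data are realizable. For a single eigenvalue, realizability is understood. Continuing work of Dmitriev and Dynkin \cite{DD}, Karpelevich \cite{Ka} found the set $\Theta_n$ of all eigenvalues of stochastic $n\times n$ matrices; see \cite{Ito,JP,KLS,VG1} for other formulations and proofs. Steidl and Winkler stress that this theorem gives no relation between the eigenvalues of one matrix. In their experiments with a prescribed number of random complex pairs, they therefore stay in the disc of radius $1/(2n)$, where realizability is guaranteed.

Less is known about several eigenvalues. Complete spectra have been characterized for $n\le5$, see \cite{LL,VG2}, and \cite{VG2} also studies the regions of eigenvalues ordered by modulus. In every size, the trace inequalities of \cite{LL} are necessary. Boyle and Handelman \cite{BH} decided which lists become realizable after zeros are appended, and Laffey \cite{La} bounded the number of zeros. Recently, Baumann and Linnhoff-Popien \cite{BL} obtained the joint constraint
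\[
\sum_{j=1}^k\arctan\frac{1-\mathrm{Re}\,\lambda_j}{\mathrm{Im}\,\lambda_j}\ge\frac{\pi k^2}{2(n-1)}
\]
for eigenvalues in the upper half-plane. The lower bound on $n$ given by this inequality stays bounded when the arguments are fixed and the moduli tend to one, whereas for generic arguments the required size tends to infinity.

In this paper, we study the least size $\nu(\lambda_1,\dots,\lambda_k)$ of a stochastic matrix having $\lambda_1,\dots,\lambda_k$ among its eigenvalues. For generic arguments, the answer follows one rule. In size $n$, an eigenvalue much closer than $1/n$ to the unit circle needs $\nu(\lambda_j)$ states of its own, while the other eigenvalues cost very little. We prove two versions of this rule.
\begin{itemize}
\item For fixed $k$ and fixed non-resonant arguments, it is exact. If $n$ is large and $1-|\lambda_j|\le n^{-1-\gamma}$ for all $j$, the tuples that occur are precisely those in $\Theta_{n_1}\times\dots\times\Theta_{n_k}$ with $n_1+\dots+n_k\le n$ (Theorem \ref{thm:exact}).
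\item For arbitrary $k$, arbitrary moduli and independent uniform arguments, it holds with high probability up to a factor $n^{o(1)}$ (Theorem \ref{thm:random}). For a common modulus $1-\varepsilon$ and $\varepsilon\to0$, this reads
\[
\nu(\lambda_1,\dots,\lambda_k)=\min\{k\varepsilon^{-1/3},\,k+\varepsilon^{-1}\}^{1+o(1)}.
\]
\end{itemize}
The remaining eigenvalues are not prescribed, so for the StIEP with a complete spectrum we obtain necessary conditions only. Resonant arguments, and in particular repeated eigenvalues, are not covered.

Section \ref{sec:prelim} fixes the notation and collects facts on a single eigenvalue. In Section \ref{sec:exact} we prove the exact criterion by showing that a state shared by two eigenvalues forces a simultaneous rational approximation of their arguments. Section \ref{sec:random} treats arbitrarily many eigenvalues. There the lower bound comes from an inequality of large sieve type for return times, and the upper bound from companion matrices. The optimality of the exponents in the exact criterion is proved in the appendix.

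\section{Preliminaries}\label{sec:prelim}
Let $\St(n)$ be the set of stochastic $n\times n$ matrices. We call the indices of such a matrix \emph{states} and regard vectors as functions on the states. We write $e(\alpha)\coloneqq\exp(2\pi i\alpha)$ and denote by $\|\alpha\|$ the distance from $\alpha$ to the nearest integer, so that $|e(\alpha)-1|\ge4\|\alpha\|$. Throughout,
\[
\Lambda=(\lambda_1,\dots,\lambda_k),\qquad \lambda_j=(1-\varepsilon_j)\,e(\alpha_j),\qquad 0<\varepsilon_j<1 .
\]
Our problem is the following partial version of the StIEP.
\begin{center}
\begin{tabular}{ll}
(PStIEP)\quad & Find the least $n=\nu(\Lambda)$ such that the spectrum of some $A\in\St(n)$\\
& contains $\Lambda$, counted with multiplicities.
\end{tabular}
\end{center}
Direct sums show that every size $n\ge\nu(\Lambda)$ is possible and that
\begin{equation}\label{subadd}
k\le\nu(\Lambda)\le\nu(\lambda_1)+\dots+\nu(\lambda_k).
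\end{equation}
The numbers $\nu(\lambda)=\min\{n:\lambda\in\Theta_n\}$ are given explicitly by Karpelevich's theorem, which is recalled in the appendix.

By the following standard fact, it suffices to construct nonnegative matrices.

\begin{lemma}\label{lem:lift}
If a nonnegative $n\times n$ matrix has spectral radius $\rho\le1$, then some matrix in $\St(n)$ has the same non-real eigenvalues.
\end{lemma}

\begin{proof}
By \cite[Lemma 5.3.2]{Xu}, there is a nonnegative matrix $B$ with the same spectrum and $B1_n=\rho1_n$. The matrix $B+\frac{1-\rho}{n}1_n1_n^\tT$ is stochastic and induces the same map as $B$ on $\C^n/\C1_n$.
\end{proof}

For $|\lambda|<1$, let $1-\delta(\lambda)$ be the radius of the largest disc about $0$ in the closed convex hull of $\{1,\lambda,\lambda^2,\dots\}$. The next lemma is the invariant polygon argument of \cite{DD}.

\begin{lemma}\label{lem:polygon}
Let $A\in\St(n)$ and $Au=\lambda u$ with $|\lambda|<1$ and $\max_x|u(x)|=1$. Then at least $\nu(\lambda)$ states $x$ satisfy $|u(x)|\ge1-\delta(\lambda)$.
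\end{lemma}

\begin{proof}
The convex hull $P$ of the values of $u$ satisfies $\lambda P\subseteq P$. Writing the image of each vertex as a convex combination of the vertices gives a stochastic matrix with eigenvalue $\lambda$. Hence $P$ has at least $\nu(\lambda)$ vertices. Since $P$ contains the orbit of a point of modulus one, it contains the disc of radius $1-\delta(\lambda)$. No vertex lies in the interior of this disc.
\end{proof}

\begin{lemma}\label{lem:single}
Let $\lambda=(1-\varepsilon)e(\alpha)$.
\begin{itemize}
\item[\textup{i)}] Let $T\ge8$ be an integer, and let $p/q$ be a reduced fraction with $q\le T$ and $|\alpha-p/q|\le1/(qT)$, as provided by Dirichlet's theorem. If $qT^2\varepsilon\ge51$, then $\nu(\lambda)\le T$.
\item[\textup{ii)}] We have $\int_0^1\nu(\lambda)\,d\alpha=O(\varepsilon^{-1/3})$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Put $N=q\lfloor T/q\rfloor>T/2$. The convex hull of the $N$-th roots of unity consists of eigenvalues of circulant matrices in $\St(N)$ and has the vertex $e(p/q)$. At angular distance $\varphi$ from the nearest vertex, its boundary has modulus
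\[
\bigl(\cos\varphi+\tan(\pi/N)\sin\varphi\bigr)^{-1}\ge1-\varphi\tan(\pi/N).
\]
In the direction of $\lambda$ we have $\varphi\le2\pi/(qT)$. Since $\tan(\pi/N)\le8/T$ and $16\pi<51$, the polygon contains $\lambda$.

ii) If $\nu(\lambda)>T\ge8$, then $\|q\alpha\|\le1/T$ for some $q<51/(\varepsilon T^2)$. These $\alpha$ form a set of measure at most $\min\{1,102/(\varepsilon T^3)\}$. Summation over $T$ gives the claim.
\end{proof}

\section{A Fixed Number of Eigenvalues}\label{sec:exact}
The upper bound in \eqref{subadd} can fail to be sharp for arithmetic reasons.

\begin{example}
Let $q\ge5$ be odd. The points $e(1/q)$ and $e(2/q)$ lie outside the compact set $\Theta_{q-1}$. For $r<1$ close to one, so do $\lambda_1=re(1/q)$ and $\lambda_2=re(2/q)$. Both are eigenvalues of $rP_q+\frac{1-r}{q}1_q1_q^\tT$, where $P_q$ is the cyclic shift. Thus $\nu(\lambda_1,\lambda_2)=\nu(\lambda_1)=\nu(\lambda_2)=q$.
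\end{example}

We call $\alpha\in\R^k$, $k\ge2$, \emph{non-resonant} if
\begin{equation}\label{nonres}
\inf_{t\ge1}\ t^{1+\kappa}\,\|t\alpha_i\|\,\|t\alpha_j\|>0\qquad\text{for all }\kappa>0\text{ and all }i\ne j ,
\end{equation}
where $t$ runs through the integers. The pairs $(\alpha_i,\alpha_j)\in[0,1]^2$ with $\|t\alpha_i\|\|t\alpha_j\|<t^{-1-\kappa}$ form a set of measure $O(t^{-1-\kappa}\log 2t)$. Hence almost every $\alpha$ is non-resonant by the Borel--Cantelli lemma. By Schmidt's theorem \cite{Sch}, condition \eqref{nonres} also holds if the $\alpha_j$ are algebraic and each triple $1,\alpha_i,\alpha_j$ is linearly independent over $\mathbb Q$. An example is $\alpha=(\sqrt2,\sqrt3,\sqrt5)$.

\begin{thm}\label{thm:exact}
Let $\alpha\in\R^k$ be non-resonant and $\gamma>0$. There is $n_0=n_0(\alpha,\gamma)$ such that the following statements hold for all $n\ge n_0$ and all $\varepsilon_1,\dots,\varepsilon_k\in(0,1)$.
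\begin{itemize}
\item[\textup{i)}] Suppose that $\varepsilon_j\le n^{-1-\gamma}$ for all $j$. Then $\lambda_1,\dots,\lambda_k$ are eigenvalues of one matrix in $\St(n)$ if and only if
\[
\nu(\lambda_1)+\dots+\nu(\lambda_k)\le n .
\]
\item[\textup{ii)}] Without a restriction on the $\varepsilon_j$, this condition remains sufficient, and the condition $\nu(\lambda_1)+\dots+\nu(\lambda_k)\le n+n^{1/3+\gamma}$ is necessary.
\end{itemize}
\end{thm}

The proof uses the following observation. If the Markov chain starts at a state where two eigenvectors have nearly maximal modulus, then its position records the elapsed time modulo both rotations.

\begin{lemma}\label{lem:return}
Let $u_1,u_2$ be eigenvectors of $A\in\St(n)$ for $\lambda_1,\lambda_2$ with $\max_y|u_l(y)|=1$, where $u_1=u_2$ is allowed. Let $x$ be a state, $N\ge1$ an integer, and
\[
\sigma_l\ge N\varepsilon_l+1-|u_l(x)|,\qquad l=1,2.
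\]
Then there are states $y_0,\dots,y_N$ such that, for $l=1,2$,
\[
|u_l(y_t)|\ge1-2\sigma_l,\qquad\text{and}\qquad y_t=y_{t'}\ \Longrightarrow\ \|(t-t')\alpha_l\|^2\le\sigma_l .
\]
\end{lemma}

\begin{proof}After multiplication by unimodular constants, $u_l(x)\ge0$. The functions $g_{l,t}(y)\coloneqq1-\mathrm{Re}\,(e(-t\alpha_l)u_l(y))$ are nonnegative, and for $t\le N$,
\[
\sum_y(A^t)_{xy}\,g_{l,t}(y)=1-(1-\varepsilon_l)^tu_l(x)\le\sigma_l .
\]
Each row of $A^t$ is a probability vector, so $g_{1,t}/\sigma_1+g_{2,t}/\sigma_2\le2$ at some state $y_t$. Thus $g_{l,t}(y_t)\le2\sigma_l$, which gives the first claim. Moreover,
\[
|u_l(y_t)-e(t\alpha_l)|^2\le2g_{l,t}(y_t)\le4\sigma_l .
\]
If $y_t=y_{t'}$, it follows that $4\|(t-t')\alpha_l\|\le|e(t\alpha_l)-e(t'\alpha_l)|\le4\sqrt{\sigma_l}$.
\end{proof}

This yields a finite test for equality in \eqref{subadd}, valid for any list $\Lambda$.

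\begin{proposition}\label{prop:test}
Put $n_i\coloneqq\nu(\lambda_i)+\dots+\nu(\lambda_k)$ and $\eta_i\coloneqq n_i\varepsilon_i+\delta(\lambda_i)$. Suppose that there are no indices $i<j$ and no integer $1\le t\le n_i$ with
\begin{equation}\label{res}
\|t\alpha_i\|^2\le\eta_i\qquad\text{and}\qquad\|t\alpha_j\|^2\le n_i\varepsilon_j+2\eta_j .
\end{equation}
Then $\nu(\Lambda)=\nu(\lambda_1)+\dots+\nu(\lambda_k)$.
\end{proposition}

\begin{proof}
Assume that the spectrum of some $A\in\St(n)$ with $n<n_1$ contains $\Lambda$. Choose eigenvectors $u_j$ with $\max_y|u_j(y)|=1$. By Lemma \ref{lem:polygon}, there is a set $V_j$ of $\nu(\lambda_j)$ states on which $|u_j|\ge1-\delta(\lambda_j)$. It is contained in
\[
U_j\coloneqq\{y:|u_j(y)|\ge1-2\eta_j\}.
\]
We show by induction on $i$ that $V_i\cap U_j=\emptyset$ for all $j>i$.

Suppose this holds for all smaller indices. Then $V_1,\dots,V_{i-1},U_i$ are pairwise disjoint, so that
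\[
|U_i|\le n-(n_1-n_i)<n_i .
\]
If $x\in V_i\cap U_j$, we apply Lemma \ref{lem:return} to $u_i,u_j$ with $N=n_i$ and the two bounds $\eta_i$ and $n_i\varepsilon_j+2\eta_j$. All states $y_0,\dots,y_N$ lie in $U_i$. Hence two of them coincide, which gives a solution of \eqref{res}, contrary to the hypothesis.

Consequently $V_1,\dots,V_k$ are pairwise disjoint. This contradicts $n<n_1$.
\end{proof}

To apply the test, we need the sizes of $\nu(\lambda)$ and $\delta(\lambda)$. Much finer asymptotics for a single eigenvalue are given in \cite{VG1}. The version needed here has a short proof.

\begin{lemma}\label{lem:size}
Let $\alpha\in\R$ satisfy
\begin{equation}\label{roth}
\inf_{t\ge1}\ t^{1+\kappa}\|t\alpha\|>0\qquad\text{for all }\kappa>0,
\end{equation}
and let $\lambda=(1-\varepsilon)e(\alpha)$. Then $\nu(\lambda)=\varepsilon^{-1/3+o(1)}$ and $\delta(\lambda)\le\varepsilon^{2/3-o(1)}$ as $\varepsilon\to0$.
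\end{lemma}

\begin{proof}
Fix $\kappa>0$, put $T=\lceil\varepsilon^{-1/3-\kappa}\rceil$ and take $p/q$ as in Lemma \ref{lem:single}. Since $\|q\alpha\|\le1/T$, condition \eqref{roth} gives $q=T^{1-o(1)}$. Thus $qT^2\varepsilon\to\infty$, and $\nu(\lambda)\le T$ for small $\varepsilon$.

For $0\le t<q$ we have $|t\alpha-tp/q|\le1/q$. Hence every direction makes an angle of at most $3\pi/q$ with one of $1,\lambda,\dots,\lambda^{q-1}$. The support function of their convex hull is therefore at least $(1-\varepsilon)^q\cos(3\pi/q)$, and
\[
\delta(\lambda)\le q\varepsilon+45q^{-2}=O(\varepsilon^{2/3-\kappa}).
\]

Finally, take a realization of size $N=\nu(\lambda)$. Apply Lemma \ref{lem:return} with $u_1=u_2$ and a state $x$ with $|u_1(x)|=1$. Two of the states $y_t$ coincide, so $\|t\alpha\|^2\le N\varepsilon$ for some $1\le t\le N$. By \eqref{roth}, $N^{3+2\kappa}\varepsilon$ is bounded away from zero. Since $\kappa$ was arbitrary, the lemma follows.
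\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Sufficiency follows from \eqref{subadd}. Conversely, let $\nu(\Lambda)\le n$. By \eqref{nonres}, each $\alpha_j$ satisfies \eqref{roth}. The terms $o(1)$ below refer to $n\to\infty$ and are uniform in the moduli.

i) Order the list so that $\varepsilon_1\le\dots\le\varepsilon_k$. From $\nu(\lambda_j)\le n$ and Lemma \ref{lem:size} we get $n_i\le kn$ and $n^{-4}\le\varepsilon_j\le n^{-1}$. The same lemma then gives
\[
n_i\le\varepsilon_i^{-1/3}n^{o(1)},\qquad\eta_i\le\varepsilon_i^{2/3}n^{o(1)} .
\]
A solution of \eqref{res} would satisfy $t\le kn$ and
\[
t\|t\alpha_i\|\le n_i\sqrt{\eta_i}\le n^{o(1)},\qquad\|t\alpha_j\|^2\le kn^{-\gamma}+n^{-2/3+o(1)} .
\]
For large $n$, this contradicts \eqref{nonres} with $\kappa=\frac14\min\{\gamma,\frac23\}$. Proposition \ref{prop:test} yields $\sum_j\nu(\lambda_j)=\nu(\Lambda)\le n$.

ii) The eigenvalues with $\varepsilon_j\le n^{-1-\gamma}$ contribute at most $n$ to the sum. This is clear if there is at most one of them, and otherwise follows from i) applied to this sublist. For each of the others, use Lemma \ref{lem:single}\,i) with $T=\lceil n^{1/3+\gamma/2}\rceil$. Since $q=T^{1-o(1)}$, it gives $\nu(\lambda_j)\le T$. Finally, $kT\le n^{1/3+\gamma}$ for large $n$.
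\end{proof}

The restriction on the moduli in Part i) is needed. Beyond distance $1/n$ from the circle, further eigenvalues can sometimes be added without a single new state.

\begin{proposition}\label{prop:sharp}
Let $k\ge2$ and $0<\gamma<1$. For almost every $\alpha\in\R^k$, there are arbitrarily large $n$ such that, for a suitable $\varepsilon_1$ and $\varepsilon_2=\dots=\varepsilon_k=n^{-1+\gamma}$,
\[
\nu(\lambda_1,\dots,\lambda_k)=\nu(\lambda_1)=n .
\]
\end{proposition}

The proof is in the appendix. By Lemma \ref{lem:size}, these lists have $\varepsilon_1=n^{-3+o(1)}$ and $\sum_j\nu(\lambda_j)=n+n^{(1-\gamma)/3+o(1)}$. Thus, for almost every $\alpha$, neither of the exponents $-1$ and $1/3$ in Theorem \ref{thm:exact} can be improved.

\section{Arbitrarily Many Eigenvalues}\label{sec:random}
Now $k$ is unrestricted. The numbers $\varepsilon_1,\dots,\varepsilon_k\in(0,1)$ are arbitrary but deterministic, and $\alpha_1,\dots,\alpha_k$ are independent and uniformly distributed modulo $1$. Define
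\begin{equation}\label{defm}
m\coloneqq\min\Bigl\{n\in\N:\ n\ge k,\ \sum_{j:\ \varepsilon_j<1/n}\varepsilon_j^{-1/3}\le n\Bigr\}.
\end{equation}

\begin{thm}\label{thm:random}
There is an absolute constant $C$ such that, for every $\gamma>0$, the probability of
\[
m^{1-\gamma}\le\nu(\lambda_1,\dots,\lambda_k)\le Cm(\log m)^4
\]
tends to one as $m\to\infty$, uniformly in $k$ and $\varepsilon_1,\dots,\varepsilon_k$.
\end{thm}

If all $\varepsilon_j$ equal $\varepsilon$, then $m=\lceil\min\{k\varepsilon^{-1/3},\max\{k,\varepsilon^{-1}\}\}\rceil$. On the scale of exponents, the size grows linearly in $k$ up to $k=\varepsilon^{-2/3}$, stays constant up to $k=\varepsilon^{-1}$, and equals $k$ from then on. Comparing exponents gives a threshold with a jump.

\begin{corollary}
Let $k=\lfloor n^\theta\rfloor$ and $\varepsilon_j=n^{-\mu}$ for all $j$, where $\theta\ge0$, $0<\mu<3$ and $\mu\ne1$. Put
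\[
\theta^*\coloneqq\begin{cases}1,&\mu<1,\\ 1-\mu/3,&\mu>1.\end{cases}
\]
As $n\to\infty$, the probability that $\lambda_1,\dots,\lambda_k$ are eigenvalues of one matrix in $\St(n)$ tends to $1$ if $\theta<\theta^*$ and to $0$ if $\theta>\theta^*$.
\end{corollary}

\paragraph{Lower bound.}
The matrix may depend on the random arguments. We therefore need an estimate that holds for all Markov chains at once. It concerns their return times and rests on the following measure bound.

\begin{lemma}\label{lem:measure}
Let $q,t\ge1$ be integers and $a,b>0$. Assume that $t$ does not belong to
\[
D(q,a)\coloneqq\{hq:h\in\N,\ 1\le h\le1/(4a)\}.
\]
Let $E(q,a,t,b)$ be the set of all $\alpha=p/q+\xi$ modulo $1$ with
\[
\gcd(p,q)=1,\qquad a/2<q|\xi|\le a,\qquad\|t\alpha\|\le b .
\]
Then $E(q,a,t,b)$ has measure at most $16ab$.
\end{lemma}

\begin{proof}
The measure is at most $2a$, so we may assume $b<1/8$. Take $0\le p<q$ and write $t\alpha=p'+y$ with $p'\in\mathbb Z$ and $|y|\le b$. The integer
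\[
\Delta\coloneqq qp'-tp=qt\xi-qy
\]
is a multiple of $g=\gcd(q,t)$ and satisfies $|\Delta|\le ta+qb$. If $\Delta=0$, then $q$ divides $t$. In that case $t/q>1/(4a)$ and $|y|=t|\xi|>1/8$, which is impossible.

Thus $\Delta$ takes at most $2(ta+qb)/g$ values. Each value comes from at most $g$ pairs $(p,p')$, and each pair confines $\xi$ to an interval of length at most $2\min\{a/q,b/t\}$. The measure is therefore at most $4(ta+qb)\min\{a/q,b/t\}\le8ab$.
\end{proof}

Let $\mathcal F$ be the set of power series $F(z)=\sum_{t\ge1}f_tz^t$ with $f_t\ge0$ and $\sum_tf_t\le1$.

\begin{lemma}\label{lem:sieve}
Put $z_j\coloneqq(1-\varepsilon)e(-\alpha_j)$. With probability $1-o(1)$, there is a set $J_0$ of at least $k/2$ indices such that
\[
\sum_{j\in J_0}\frac1{|1-F(z_j)|}\le\varepsilon^{-o(1)}\bigl(k+\varepsilon^{-2/3}\bigr)\qquad\text{for all }F\in\mathcal F .
\]
Both terms $o(1)$ refer to $\varepsilon\to0$ and are independent of $k$ and $F$.
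\end{lemma}

\begin{proof}
Let $\ell=\log(1/\varepsilon)$, $s_0=\varepsilon^{2/3}/\ell$ and $T=\varepsilon^{-2}$. For $F\in\mathcal F$, put $w_t=f_t(1-\varepsilon)^t$ and
\[
J(s)\coloneqq\{j:|1-F(z_j)|\le s\}.
\]
The real part of $1-F(z_j)$ is the sum of the nonnegative terms $1-\sum_tw_t$ and $\sum_tw_t(1-\cos2\pi t\alpha_j)$. Since $1-\cos2\pi\alpha\ge8\|\alpha\|^2$, every $j\in J(s)$ satisfies
\begin{equation}\label{three}
\sum_tw_t\ge1-s,\qquad\sum_tw_t\|t\alpha_j\|^2\le\frac s8,\qquad\Bigl|\sum_tw_t\sin2\pi t\alpha_j\Bigr|\le s .
\end{equation}

1. \emph{Choice of $J_0$.} Let $J_0$ consist of those $j$ for which $\|t\alpha_j\|^2>s_0/4$ for all $1\le t\le4s_0/\varepsilon$. A given index is excluded with probability at most $4s_0^{3/2}/\varepsilon=4\ell^{-3/2}$. By Markov's inequality, $|J_0|\ge k/2$ with probability $1-o(1)$.

We claim that $J_0\cap J(s_0)=\emptyset$ for every $F$. Let $j\in J(s_0)$. From $(1-\varepsilon)^{-t}\ge1+\varepsilon t$ we get $\varepsilon\sum_ttw_t\le\sum_t(f_t-w_t)\le s_0$. Hence the indices $t\le4s_0/\varepsilon$ have total weight at least $\frac34-s_0\ge\frac12$. By \eqref{three}, one of them satisfies $\|t\alpha_j\|^2\le s_0/4$, so $j\notin J_0$.

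2. \emph{Test sets.} Let $s\in[s_0,\frac18]$ and $a\in[2s,1]$ be powers of two, and let $q,t\le T$ with $t\notin D(q,a)$. We call
\[
\{\alpha:\|q\alpha\|\le s\}\qquad\text{and}\qquad E(q,a,t,4s/a)
\]
test sets of level $s$. By Lemma \ref{lem:measure}, they have measure at most $64s$. For small $\varepsilon$ there are at most $\varepsilon^{-5}$ test sets in total. A binomial random variable $X$ satisfies $\mathbb E\exp X\le\exp(2\mathbb EX)$, and hence $\mathbb P(X\ge2\mathbb EX+6\ell)\le\varepsilon^6$. So, with probability at least $1-\varepsilon$, every test set of every level $s$ contains at most $128ks+6\ell$ of the $\alpha_j$. We assume this from now on. The rest of the proof is deterministic.

3. \emph{Splitting $J(s)$.} Fix $F$ and a power of two $s\in[s_0,\frac18]$ with $J(s)\neq\emptyset$. Since $\sum_{t>T}w_t\le\exp(-1/\varepsilon)\le s$, we have $\sum_{t\le T}w_t\ge\frac34$. Averaging \eqref{three} over $J(s)$, we find $t_0\le T$ for which the mean of $\|t_0\alpha_j\|^2$ is at most $s/6$. Thus $\|t_0\alpha_j\|\le\sqrt s$ for at least half of the $j\in J(s)$. For these $j$ we can write
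\[
\alpha_j=p_j/q_j+\xi_j,\qquad\gcd(p_j,q_j)=1,\qquad q_j\mid t_0,\qquad q_j|\xi_j|\le\sqrt s .
\]
We sort them into classes, first by $q=q_j$, and then according to whether $q|\xi_j|\le s$ or $a/2<q|\xi_j|\le a$ for a power of two $a\in[2s,2\sqrt s)$. By the divisor bound \cite[Theorem 315]{HW}, there are $\varepsilon^{-o(1)}$ classes. A class of the first kind lies in one test set of level $s$.

4. \emph{Classes of the second kind.} Let $J'$ be such a class, with parameters $q,a$. Put
\[
D=D(q,a),\qquad I=\{1,\dots,\lfloor T\rfloor\}\setminus D,\qquad b_t^2=\frac1{|J'|}\sum_{j\in J'}\|t\alpha_j\|^2 ,
\]
where $b_t\ge0$. The set $I$ is nonempty, because $|D|\le1/s_0$. Let $b=\min_{t\in I}b_t\le\frac12$ be attained at $t_1$. We claim that
\begin{equation}\label{ab}
ab\le2s .
\end{equation}
This is clear if $b\le\sqrt s$. Otherwise, $\sum_tw_tb_t^2\le s/8$ gives
\[
\sum_{t\in I}w_t\le\frac18\qquad\text{and}\qquad\sum_{t\in I}w_tb_t\le\frac s{8b}.
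\]
In particular, $\sum_{t\in D}w_t\ge\frac12$. For $t\in D$ and $j\in J'$ we have $a/2<t|\xi_j|\le\frac14$. Hence $\sin2\pi t\alpha_j=\sin2\pi t\xi_j$ has the sign of $\xi_j$ and modulus at least $2a$. The last inequality in \eqref{three}, together with $\sum_{t>T}w_t\le s$, now yields
\[
a\le\Bigl|\sum_{t\in D}w_t\sin2\pi t\alpha_j\Bigr|\le2s+2\pi\sum_{t\in I}w_t\|t\alpha_j\| .
\]
Averaging over $J'$, we obtain $a\le2s+\pi s/(4b)\le2s/b$. This proves \eqref{ab}.

At least half of the $j\in J'$ satisfy $\|t_1\alpha_j\|\le2b\le4s/a$. For these $j$, the point $\alpha_j$ lies in the test set $E(q,a,t_1,4s/a)$.

5. \emph{Summation.} Steps 2--4 show that $|J(s)|\le\varepsilon^{-o(1)}(1+ks)$. We use Step 1 and sum over the powers of two $s\in[s_0,\frac18]$ to get
\[
\sum_{j\in J_0}\frac1{|1-F(z_j)|}\le8k+\sum_s\frac2s\,|J(s)|\le\varepsilon^{-o(1)}\bigl(k+\varepsilon^{-2/3}\bigr).\qedhere
\]
\end{proof}

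\begin{proposition}\label{prop:lower}
Suppose that $\varepsilon_j\le\varepsilon$ for all $j$. As $\varepsilon\to0$, we have
\[
\nu(\Lambda)\ge\varepsilon^{o(1)}\min\{k\varepsilon^{-1/3},\varepsilon^{-1}\}
\]
with probability $1-o(1)$, uniformly in $k$ and the $\varepsilon_j$.
\end{proposition}

\begin{proof}
Let the spectrum of $A\in\St(n)$ contain $\Lambda$. For a state $x$, let $F_x\in\mathcal F$ be the generating function of the probabilities of a first return to $x$ at time $t$. Cutting a closed path at its visits to $x$ gives the renewal identity
\[
\bigl((I_n-zA)^{-1}\bigr)_{xx}=\frac1{1-F_x(z)},\qquad|z|<1 .
\]
All eigenvalues of $(I_n-z_jA)^{-1}$ have positive real part, and one of them is $(1-z_j\lambda_j)^{-1}\ge1/(2\varepsilon)$. Taking the trace, we find
\[
\frac1{2\varepsilon}\le\sum_{x=1}^n\frac1{|1-F_x(z_j)|}.
\]
Summation over $j\in J_0$ and Lemma \ref{lem:sieve} give $k/(4\varepsilon)\le n\,\varepsilon^{-o(1)}(k+\varepsilon^{-2/3})$.
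\end{proof}

\paragraph{Upper bound.}
Eigenvalues of almost equal modulus can share one companion matrix. The next lemma is deterministic. We write $\|p\|_1$ for the sum of the moduli of the coefficients of a polynomial $p$.

\begin{lemma}\label{lem:companion}
Let $m$ be sufficiently large, $L=\log m$ and $R=\lceil50L^2\rceil$. Let $M$ be an integer with $4\le M\le2m$, and let $N=RM$ and $0<\rho\le1-1/M$. Suppose that $\Lambda$ consists of at most $M$ numbers with moduli in $[\rho\exp(-1/N),\rho]$, and that modulo $1$,
\begin{itemize}
\item[\textup{i)}] the numbers $\pm\alpha_j$ have mutual distances at least $m^{-3}$,
\item[\textup{ii)}] each interval of length $4/M$ contains at most $10L$ of them.
\end{itemize}
Then $\nu(\Lambda)\le5N$.
\end{lemma}

\begin{proof}
At most $5L$ indices satisfy $\|\alpha_j\|<2/M$. Each of these $\lambda_j$ lies in the regular $2M$-gon, so they are realized separately with at most $10LM\le N$ states in total. Let $Z$ consist of the numbers $\lambda_j/\rho$ and $\bar\lambda_j/\rho$ for the other indices. Consider
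\[
K(z)\coloneqq\Bigl(\frac{1+z+\dots+z^{M-1}}{M}\Bigr)^R .
\]
Let $z=|z|e(\alpha)$ with $|\log|z||\le1/N$ and $\|\alpha\|\ge2/M$. Then $|1-z^M|\le3$ and $|1-z|\ge4\sqrt{|z|}\,\|\alpha\|\ge6/M$, so that
\begin{equation}\label{kernel}
|K(z)|\le2^{-R}\le\exp(-34L^2).
\end{equation}

1. \emph{Interpolation.} Call two distinct points of $Z$ neighbors if their angular distance is less than $4\pi/M$. For $\zeta\in Z$, put
\[
p_\zeta(z)\coloneqq K(z/\zeta)\prod_{\zeta'\text{ neighbor of }\zeta}\frac{z-\zeta'}{\zeta-\zeta'} .
\]
The product has at most $10L$ factors, and $|\zeta-\zeta'|\ge2m^{-3}$. Hence it has norm at most $\exp(30L^2)$. It follows that $\deg p_\zeta\le N$ and $\|p_\zeta\|_1\le3\exp(30L^2)$.

The polynomial $p_\zeta$ equals $1$ at $\zeta$ and vanishes at the neighbors of $\zeta$. By \eqref{kernel}, its modulus is at most $\exp(-4L^2)$ at the other points of $Z$. Since $|Z|\le4m$, the matrix of these values differs from the identity by at most $\frac12$ in the row sum norm. Consequently every function $v$ on $Z$ is interpolated by a polynomial $p$ with
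\[
\deg p\le N,\qquad\|p\|_1\le\exp(31L^2)\max_Z|v| .
\]
If $v(\bar\zeta)=\overline{v(\zeta)}$, we may replace the coefficients of $p$ by their real parts.

2. \emph{Positivity.} The polynomial $h(z)=(1+z+\dots+z^{2N})K(z)$ has nonnegative coefficients, and those of $z^N,\dots,z^{2N}$ equal $1$. We apply Step 1 to
\[
v(\zeta)=\zeta^{-N}\bigl(2^{-R}\zeta^{4N}-h(\zeta)\bigr).
\]
By \eqref{kernel}, $|v|\le3(2N+2)\exp(-34L^2)$, and therefore $\|p\|_1\le1$. Thus $c(z)\coloneqq h(z)+z^Np(z)$ has nonnegative coefficients, degree at most $3N$, and $c(1)\le2N+2$. On $Z$ it agrees with $2^{-R}z^{4N}$.

The remaining $\lambda_j$ are therefore zeros of
\[
z^{4N}-2^R\rho^{4N}c(z/\rho).
\]
The subtracted polynomial has nonnegative coefficients whose sum is at most
\[
2^R\rho^N(2N+2)\le2^R\exp(-R)(2N+2)\le1 .
\]
So the companion matrix is nonnegative with row sums at most one. Lemma \ref{lem:lift} realizes these $\lambda_j$ with $4N$ states.
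\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
1. \emph{Lower bound.} If $m=k$, it follows from \eqref{subadd}. Otherwise $m-1\ge k$, and the minimality in \eqref{defm} gives
\[
\sum_{j:\ \varepsilon_j<1/(m-1)}\varepsilon_j^{-1/3}>m-1 .
\]
If some $\varepsilon_j\le m^{-3}$, we take this single index and $\varepsilon=m^{-3}$. If not, we split the sum into $O(\log m)$ ranges $\varepsilon/2<\varepsilon_j\le\varepsilon$ and take the largest part. In both cases we obtain $\varepsilon\in[m^{-3},1/(m-1)]$ and $k'$ indices with $\varepsilon_j\le\varepsilon$ such that $k'\varepsilon^{-1/3}\ge m^{1-o(1)}$. Proposition \ref{prop:lower}, applied to this sublist, gives $\nu(\Lambda)\ge m^{1-o(1)}$ with probability $1-o(1)$.

2. \emph{Upper bound.} We use a direct sum, with $L$ and $R$ as in Lemma \ref{lem:companion}. The eigenvalues with $\varepsilon_j<1/m$ are realized one by one. By Lemma \ref{lem:single}\,ii) and \eqref{defm}, this takes $O(m)$ states in expectation, hence at most $mL$ states with probability $1-O(1/L)$. Each eigenvalue with $\varepsilon_j\ge\frac12$ lies in $\Theta_3$ and takes at most three states.

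Every other index satisfies $1/M\le\varepsilon_j<2/M$ for a power of two $M\in[4,2m]$. Let $k_M$ be the number of these indices. The logarithms of their moduli lie in an interval of length at most $2/M$, which we cut into $2R$ intervals of length at most $1/(RM)$. Cutting further, we obtain at most $2R+k_M/M$ groups of at most $M$ eigenvalues each, with moduli as in Lemma \ref{lem:companion}. The groups do not depend on the arguments.

Since $k\le m$, condition i) of that lemma fails with probability $O(k^2m^{-3})=o(1)$. For a given group, an interval $[l/M,(l+1)/M]$ with $0\le l<M$ contains at least $L$ of its $\alpha_j$ with probability at most $1/\lceil L\rceil!=o(m^{-2})$. There are at most $2m^2$ pairs of a nonempty group and such an interval. Every interval of length $4/M$ is covered by five of these intervals, and the family is symmetric under $\alpha\mapsto-\alpha$. So condition ii) holds for all groups with probability $1-o(1)$.

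On these events, the total number of states is at most
\[
mL+3k+\sum_M5RM\Bigl(2R+\frac{k_M}M\Bigr)\le mL+3m+40R^2m+5Rm=O(mL^4).\qedhere
\]
\end{proof}

\section*{Appendix}
We use Karpelevich's theorem in the polar form of \cite{KLS}, as stated in \cite[Theorem 1.1]{VG1}. Let $p/q<p'/s$ be consecutive Farey fractions of order $n\ge4$ with $q<s$, and let $p/q<\alpha<p'/s$. Put
\[
D=\lfloor n/q\rfloor,\qquad\varphi=2\pi(q\alpha-p),\qquad\psi=2\pi(p'-s\alpha).
\]
Then the largest $\rho=\rho_n$ with $\rho e(\alpha)\in\Theta_n$ is the unique solution in $(0,1)$ of
\begin{equation}\label{polar}
\rho^{s/D}\sin\varphi+\rho^q\sin(\psi/D)=\sin(\varphi+\psi/D).
\end{equation}
The polynomial $f$ below is the one attached to this boundary point in \cite{Ito} and realized in \cite{JP}. We choose $n$ so that $f$ is extremely small at the other prescribed points, and then perturb it.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
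For almost every $\alpha$, the numbers $1,\alpha_1,\dots,\alpha_k$ are linearly independent over $\mathbb Q$ and $\alpha_1$ satisfies \eqref{roth}. By Khinchin's theorem \cite[Theorem 32]{Kh}, we may also assume that
\[
|q\alpha_1-p|<\frac1{q\log q\,\log\log q}
\]
for infinitely many reduced fractions $p/q$. Conjugating $\lambda_1$ if necessary, we may suppose that $0<\alpha_1<1$ and that $\xi\coloneqq q\alpha_1-p>0$ for infinitely many of them. All limits are taken along these fractions.

1. \emph{Choice of $n$.} Let $d=\lfloor0.9/(q\xi)\rfloor$ and $n=dq$. Then
\[
n=q^{1+o(1)},\qquad d/\log n\to\infty,\qquad n\xi\to0.9 .
\]
Choose $0<g<q$ with $gp\equiv1\pmod q$. Since $\|g\alpha_1\|\le2/q$, condition \eqref{roth} gives $g=n^{1-o(1)}$. Put $s=n-g$ and $p'=(1+ps)/q$. The fractions $p/q$ and $p'/s$ are consecutive in both orders $n-1$ and $n$, with $D=d-1$ and $D=d$, respectively. Moreover,
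\[
\varphi=2\pi\xi\sim\frac{1.8\pi}n,\qquad\frac\psi D=\frac{2\pi(1-s\xi)}{qD}\sim\frac{0.2\pi}n,\qquad s\varphi+q\psi=2\pi .
\]
In particular, $p/q<\alpha_1<p'/s$.

2. \emph{Choice of $\lambda_1$.} Equation \eqref{polar} can be written as
\[
(1-\rho^{s/D})\sin\varphi+(1-\rho^q)\sin\frac\psi D=4\sin\frac\varphi2\,\sin\frac\psi{2D}\,\sin\frac{\varphi+\psi/D}2 .
\]
Thus $1-\rho^{s/D}$ and $1-\rho^q$ are $O(n^{-2})$. Expanding both sides and using $s\varphi+q\psi=2\pi$, we get
\[
-\log\rho=\frac{\varphi\psi}{4\pi}\Bigl(\varphi+\frac\psi D+O(n^{-3})\Bigr).
\]
It follows that
\[
\log\frac{\rho_n}{\rho_{n-1}}=\frac{\varphi\psi}{4\pi}\Bigl(\frac\psi{d(d-1)}+O(n^{-3})\Bigr),
\]
which is positive and of exact order $n^{-3}$. With $\tau=1+n^{-4}$, the number $\lambda_1\coloneqq\tau^{-1}\rho_ne(\alpha_1)$ therefore lies outside $\Theta_{n-1}$. It remains to show that $\nu(\Lambda)\le n$.

3. \emph{The boundary polynomial.} Put $z_j=\tau\lambda_j$ and
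\[
\beta\coloneqq\frac{\rho_n^q\sin(\psi/d)}{\sin(\varphi+\psi/d)}\to\frac1{10},\qquad f(z)\coloneqq(z^q-\beta)^d-(1-\beta)^dz^g .
\]
From \eqref{polar} we obtain
\[
z_1^q-\beta=(1-\beta)\,\rho_n^{\,q-s/d}\exp\bigl(i(\varphi+\psi/d)\bigr).
\]
Since $d\varphi+\psi\equiv2\pi g\alpha_1\pmod{2\pi}$, raising this to the power $d$ gives $f(z_1)=0$. For $j\ge2$ and large $n$, we have $|z_j|^q\le|z_j|^g\le\exp(-n^{\gamma/2})$. Hence
\[
|f(z_j)|\le(1-\beta)^d\bigl(2^{-d}+\exp(-n^{\gamma/2})\bigr)\le(1-\beta)^dn^{-5}.
\]

4. \emph{Perturbation.} By Kronecker's theorem, the vectors $(e(t\alpha_j))_{j=1}^k$, $t\ge0$, are dense in the torus. So the convex hull of finitely many of them contains a ball about $0$ in $\C^k$. Since $z_j\to e(\alpha_j)$, the corresponding vectors $(z_j^t)_{j=1}^k$ have the same property for large $n$, with a fixed smaller ball. Consequently there is a polynomial $c$ of bounded degree with nonnegative coefficients such that
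\[
c(z_j)=f(z_j)\quad(j=1,\dots,k),\qquad c(1)=O\bigl((1-\beta)^dn^{-5}\bigr).
\]

Let $B$ be the matrix of multiplication by $z$ on $\R[z]/(f-c)$ in the basis $z^i(z^q-\beta)^l$ with $0\le i<q$ and $0\le l<d$. It is nonnegative, because
\[
z^q(z^q-\beta)^l=(z^q-\beta)^{l+1}+\beta(z^q-\beta)^l,\qquad(z^q-\beta)^d\equiv(1-\beta)^dz^g+c(z),
\]
and the last polynomial has degree less than $q$. The characteristic polynomial of $B$ is $f-c$, which vanishes at $z_1,\dots,z_k$. For real $z\ge\tau$,
\[
f(z)-c(z)\ge z^n\bigl((1-\beta)^d(1-\tau^{-1})-c(1)\bigr)>0 .
\]
By the Perron--Frobenius theorem, $B$ has spectral radius less than $\tau$. Lemma \ref{lem:lift}, applied to $\tau^{-1}B$, gives $\nu(\Lambda)\le n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} M.~Baumann and C.~Linnhoff-Popien. Can one hear the size of a clock? arXiv:2611.10252, 2026.
\bibitem{BH} M.~Boyle and D.~Handelman. The spectra of nonnegative matrices via symbolic dynamics. \emph{Annals of Mathematics}, 133:249--316, 1991.
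\bibitem{CG05} M.~Chu and G.~Golub. \emph{Inverse Eigenvalue Problems: Theory, Algorithms, and Applications}. Oxford University Press, 2005.
\bibitem{DD} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.
\bibitem{HW} G.~H. Hardy and E.~M. Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, fifth edition, 1979.
\bibitem{Ito} H.~Ito. A new statement about the theorem determining the region of eigenvalues of stochastic matrices. \emph{Linear Algebra and its Applications}, 267:241--246, 1997.
\bibitem{JP} C.~R. Johnson and P.~Paparella. A matricial view of the Karpelevi\v{c} theorem. \emph{Linear Algebra and its Applications}, 520:1--15, 2017.
\bibitem{Ka} F.~I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15:361--383, 1951.
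\bibitem{Kh} A.~Ya. Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.
\bibitem{KLS} S.~Kirkland, T.~Laffey, and H.~\v{S}migoc. The Karpelevi\v{c} region revisited. \emph{Journal of Mathematical Analysis and Applications}, 490:124332, 2020.
\bibitem{La} T.~J. Laffey. A constructive version of the Boyle--Handelman theorem on the spectra of nonnegative matrices. arXiv:1005.0929, 2010.
\bibitem{LL} R.~Loewy and D.~London. A note on an inverse problem for nonnegative matrices. \emph{Linear and Multilinear Algebra}, 6:83--90, 1978.
\bibitem{Sch} W.~M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. \emph{Acta Mathematica}, 125:189--201, 1970.
\bibitem{SW} G.~Steidl and M.~Winkler. A new constrained optimization model for solving the nonsymmetric stochastic inverse eigenvalue problem. arXiv:2004.07330, 2020.
\bibitem{VG1} B.~Verbeken and V.~Ginis. A proof of the Karpelevi\v{c} theorem via invariant polygons. arXiv:2609.26058, 2026.
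\bibitem{VG2} B.~Verbeken and V.~Ginis. The nonnegative inverse eigenvalue problem in orders four and five: A constructive criterion and regions for eigenvalues ordered by modulus. arXiv:2612.06145, 2026.
\bibitem{Xu} S.~Xu. \emph{An Introduction to Inverse Algebraic Eigenvalue Problems}. Peking University Press, 1998.
\bibitem{ZJB} Z.~Zhao, X.-Q. Jin, and Z.-J. Bai. A geometric nonlinear conjugate gradient method for stochastic inverse eigenvalue problems. \emph{SIAM Journal on Numerical Analysis}, 54:2015--2035, 2016.
\end{thebibliography}
\end{document}
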